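\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\title{A Short Proof of Early Alignment in Two-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a two-layer (leaky) ReLU network is trained by gradient flow from small weights, its neurons turn towards finitely many directions before they grow. Boursier and Flammarion (2025) proved a quantitative form of this early alignment, valid for every solution of the flow and uniformly in the width. We give a short, self-contained proof of their theorem. Around a critical point of the alignment function, subtracting a linear form yields a quantity that is exactly monotone during the early phase, although the neurons interact. This traps neurons at local maxima and, read backwards in time, keeps them away from local minima. The argument gives the same rate, with explicit constants and a weaker requirement on the data. We also correct two slips in the printed statement.
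\end{abstract}

\noindent\textbf{Keywords:} Early Alignment, Gradient Flow, ReLU Networks, Lyapunov Functions

\section{Introduction}

What a neural network learns depends on the size of its initial weights. With large weights, the features hardly move \citep{chizat2019}. With small weights, training opens with a phase in which the output stays near zero while the neurons rotate. \citet{maennel2018} identified this \emph{early alignment}. They argued, for infinitesimal initialisations, that each neuron ascends or descends a piecewise linear function $G$ on the sphere, determined by the data.

Rigorous accounts of this phase are mostly tied to a data model, such as orthogonal inputs \citep{boursier2022,town2026}, well separated classes \citep{min2024} or a linear teacher \citep{bf2025b}. For general data, \citet{tsoy2024} treat smooth activations, and \citet{kumar2024} treat initialisations from which the limiting flow is unique. Neither gives an explicit initialisation scale that is uniform in the width.

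\medskip

The main theorem of \citet[Theorem~1]{bf2025} gives such a scale, together with a rate of alignment, whenever $G$ has no saddle point. We know of no proof other than the original one. Its difficulty is that the limit directions may lie on kinks of $G$, and a neuron has to stay exactly on such a kink while the rest of the network perturbs its dynamics. The original proof obtains this from a chain of seven lemmas. They show that the relevant subgradients are non-degenerate, that this survives perturbation, and that the perturbed gradients of all adjacent activation cones point the right way.

\paragraph{Contributions.} We replace this chain by one inequality. If $z$ is a critical point of $G$, then
\[
H(w)=G(w)-G(z)\ip{z}{w}
\]
is non-decreasing along every ascending neuron near $z$, with no error term. If $z$ is a local maximum, then also $H\le0$ near $z$, so a neuron with $H=0$ keeps $H=0$. Reversing time gives the corresponding statement for local minima. No perturbed minimal subgradient is ever computed, and each gap we use is positive by definition, being the least non-zero element of a finite set. The proof also covers binary labels and deterministic data. We do not revisit the second result of \citet{bf2025}, on convergence to spurious stationary points.

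\medskip

From \citet{bf2025} we keep the Gr\"onwall bound on the norms, the use of $G(w/a)$ to measure progress, and the plan of showing that a neuron reaches a critical region in bounded time and then stays there. They also look backwards in time, over a short interval, to see that a cone which has been entered must be attracting. Our Lemma~\ref{lem:velocity} is a perturbed form of the known fact that subgradient curves follow the minimal subgradient \citep[see][Lemma~5.2]{davis2020}. The trapping argument is in the spirit of weak sharp minima \citep{burke1993} and identifiable sets \citep{drusvyatskiy2014,lewis2022}. We prove everything that we need from these sources.

\section{Setting}

The setting is that of \citet{bf2025}. The data are $(x_k,y_k)\in\R^d\times\R$ for $k\in[n]$. For parameters $\theta=(w_j,a_j)_{j\in[m]}$, the network and its training loss are
\[
h_\theta(x)=\sum_{j=1}^m a_j\sigma(\ip{w_j}{x}),\qquad L(\theta)=\frac1n\sum_{k=1}^n\ell(h_\theta(x_k),y_k),
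\]
where $\sigma(r)=\max(r,\gamma r)$ and $\gamma\in[0,1]$. The subdifferential $\partial\sigma(r)$ is $\{1\}$ for $r>0$, $\{\gamma\}$ for $r<0$ and $[\gamma,1]$ for $r=0$.

\begin{assumption}\label{ass:loss}
Each function $\ell(\cdot,y)$ has a $1$-Lipschitz derivative $\partial_1\ell(\cdot,y)$, and $\partial_1\ell(0,y)\ne0$ when $y\neq0$.
\end{assumption}

Let $(\theta^t)_{t\ge0}$ be any locally absolutely continuous solution of $\dot\theta^t\in-\partial L(\theta^t)$, where $\partial L$ is the subdifferential of \citet{clarke1990}. Put
\[
c_k=-\tfrac1n\partial_1\ell(0,y_k),\qquad c_k(t)=-\tfrac1n\partial_1\ell(h_{\theta^t}(x_k),y_k).
\]
For almost every $t$, each neuron then satisfies
\begin{equation}\label{eq:flow}
\dot w_j=a_j\xi_j,\qquad \dot a_j=\ip{w_j}{\xi_j},\qquad\text{with}\quad \xi_j\in\sum_{k=1}^n c_k(t)\,\partial\sigma(\ip{w_j}{x_k})\,x_k .
\end{equation}

\paragraph{Initialisation.} The initial weights are independent of the data. At scale $\lambda>0$, they satisfy
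\begin{equation}\label{eq:init}
\|w_j^0\|\le|a_j^0|\quad\text{for all }j\in[m],\qquad\text{and}\qquad\sum_{j=1}^m(a_j^0)^2\le\lambda^2 .
\end{equation}
This includes the mean field initialisation of \citet{bf2025}.

\subsection{Notations}

The activation pattern of $w\in\R^d$ is $A(w)=(\sign\ip{w}{x_k})_{k\in[n]}\in\{-1,0,1\}^n$. Its \emph{activation cone} $C(w)$ is the set of vectors with the same pattern. For $z\in\R^d$, we also use the open neighbourhood
\[
U(z)=\bigl\{w\in\R^d \;\big|\; A(w)_k=A(z)_k\text{ whenever }A(z)_k\ne0\bigr\}.
\]
It is a union of activation cones, and $z\in\overline{C(w)}$ implies $w\in U(z)$.

\section{Alignment of the Weights}

While $h_\theta$ is small, $c_k(t)$ is close to $c_k$. The dynamics are then governed by
\[
G(w)=\sum_{k=1}^n c_k\,\sigma(\ip{w}{x_k}),\qquad \D(w)=\sum_{k=1}^n c_k\,\partial\sigma(\ip{w}{x_k})\,x_k ,
\]
and by the element $D(w)$ of least norm in the polytope $\D(w)$.\footnote{These are $\D(w,\mathbf 0)$ and $D(w,\mathbf 0)$ in \citet{bf2025}.} The map $D$ is constant on each activation cone, so it takes finitely many values. Let $D_{\max}=\max_w\|D(w)\|$. The definitions give
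\begin{align}
\ip{D'}{w}&=G(w)&&\text{for all }D'\in\D(w),\label{eq:euler}\\
\D(w)&\subset\D(z)&&\text{for all }w\in U(z).\label{eq:nested}
\end{align}
By \eqref{eq:nested}, the function $w\mapsto\|D(w)\|$ is lower semicontinuous. Local extrema of $G$ always refer to its restriction to the unit sphere, and need not be strict.

\begin{defin}
A unit vector $z$ is \textbf{critical} if $\D(z)$ contains a multiple of $z$. It is a \textbf{saddle point} if it is critical but not a local extremum of $G$. The \textbf{plateau} of a critical point $z$ is
\[
P(z)=\{w\in U(z)\mid D(w)=D(z)\}.
\]
\end{defin}

By \eqref{eq:euler}, a multiple of $z$ that lies in $\D(z)$ equals $G(z)z$, and no element of $\D(z)$ is shorter. Hence
\begin{equation}\label{eq:critical}
\D(z)\cap\R z=\{D(z)\}\quad\text{and}\quad D(z)=G(z)z\qquad\text{for every critical }z.
\end{equation}
The non-zero vectors $D(z)$ with $z$ critical are called \textbf{extremal}. Equivalently, as in \citet{bf2025}, they are the non-zero elements of the sets $\D(w)\cap\pm C(w)$.

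\begin{assumption}\label{ass:data}
The pairs $(x_k,y_k)$ are independent and have densities on $\R^{d+1}$.
\end{assumption}

This assumption is used only through the next lemma, proved in Appendix~\ref{app:generic}.

\begin{lem}\label{lem:generic}
Under Assumptions~\ref{ass:loss} and~\ref{ass:data}, the following hold almost surely.
\begin{enumerate}
\item[\textup{(N1)}] No $x_k$ is zero. If $w\ne0$ and $D(w)=0$, then $\sigma(\ip{w}{x_k})=0$ for all $k$.
\item[\textup{(N2)}] If $w_j^0\ne0$, then $\ip{w_j^0}{x_k}\ne0$ for all $k$.
\item[\textup{(N3)}] If $z$ is critical and $G(z)\ne0$, then $P(z)=C(z)$.
\end{enumerate}
\end{lem}

The theorem concerns the same neurons as the original one.

\begin{condition}\label{cond}
For a given $\alpha_0\in(0,1]$, the neuron $j$ has $a_j^0\neq0$ and
\begin{enumerate}
\item $\ip{D(w_j^0)}{w_j^0/a_j^0}>-\sqrt{1-\alpha_0^2}\,\|D(w_j^0)\|$;
\item if $w_j^t=0$ at some time, then $w_j^{t'}=0$ for all $t'\ge t$.
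\end{enumerate}
\end{condition}

The positive constants $\lambda^*$, $T$ and $K$ below are given in \eqref{eq:constants}. They depend only on $(x_k,c_k)_k$, $\gamma$ and $\alpha_0$, apart from an exponent $1/(2-4\varepsilon)$ in $\lambda^*$ that is also present in the original threshold. None depends on the width $m$.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass:loss} holds and that $G$ has no saddle point. Suppose also \textup{(N1)} and \textup{(N2)}, which hold almost surely under Assumption~\ref{ass:data}. Let $\varepsilon\in(0,\frac13)$, $\alpha_0\in(0,1]$, $\lambda<\lambda^*$ and $\tau=-\varepsilon\ln(\lambda)/D_{\max}$.
\begin{enumerate}
\item[\textup{(i)}] For all $t\le\tau$ and $j\in[m]$,
\[
|a_j^0|\lambda^{2\varepsilon}\le|a_j^t|\le|a_j^0|\lambda^{-2\varepsilon}\qquad\text{and}\qquad\|w_j^t\|\le|a_j^t|.
\]
\item[\textup{(ii)}] Let $j$ satisfy Condition~\ref{cond}, and write $D_j=D(w_j^\tau)$ and $s=\sign(a_j^0)$. Then
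\begin{gather}
\|D_j\|\ge\Bigl\langle D_j,\frac{w_j^\tau}{a_j^\tau}\Bigr\rangle\ge\|D_j\|-K\lambda^{\varepsilon\|D_j\|/D_{\max}},\label{eq:aligned}\\
\text{or}\qquad\frac{w_j^\tau}{\|w_j^\tau\|}=-s\,\frac{D_j}{\|D_j\|}.\label{eq:anti}
\end{gather}
\item[\textup{(iii)}] If moreover $\tau\ge T$, then $D_j$ is extremal or zero. Unless $w_j^\tau=0$, the neuron is aligned with a local maximum $z$ of $sG$, in the following sense: $z$ is critical, $w_j^\tau\in P(z)$, and
\begin{itemize}
\item if $sG(z)>0$, then $z=sD_j/\|D_j\|$ and \eqref{eq:aligned} holds;
\item if $sG(z)\le0$, then $z=w_j^\tau/\|w_j^\tau\|$.
\end{itemize}
\end{enumerate}
\end{thm}

For any fixed $\varepsilon$, all the conclusions thus hold as soon as $\lambda<\min(\lambda^*,e^{-D_{\max}T/\varepsilon})$. Under Assumption~\ref{ass:data}, property (N3) adds that $w_j^\tau$ has exactly the activation pattern of $z$.

\begin{rem}\label{rem:slips}
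Theorem~\ref{thm:main} departs from the printed statement of \citet{bf2025} in two places. First, that statement omits the sign $s$ in \eqref{eq:anti}, although the lemma behind it (their Appendix~D.6) has the correct sign. Second, it asserts (iii) without a lower bound on $\tau$, although their Appendix~D.7 establishes (iii) only once $\tau$ exceeds a constant hitting time. Appendix~\ref{app:compare} shows that the statement is false if either correction is left out.
\end{rem}

\paragraph{Sketch of proof.} Point (i) is a Gr\"onwall bound. It implies that a neuron with $a>0$ obeys $\dot w=a(D(w)+e)$, with an error $\|e\|\le\delta$ of order $\lambda^{2-4\varepsilon}$.

Let $z$ be critical and $w\in U(z)$. The vector $p=D(w)-D(z)$ is orthogonal to $z$, so $H(w)=G(w)-\ip{D(z)}{w}$ satisfies
\[
\frac{\df}{\df t}H(w)=a\ip{p}{D(z)+p+e}\ge a\|p\|(\|p\|-\delta).
\]
As $p$ takes finitely many values, the right-hand side is non-negative for small $\delta$. At a local maximum, the plateau is the set where $H$ attains its largest value on $U(z)$. It follows that this plateau cannot be left. By time reversal, the plateau of a local minimum cannot be entered.

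Finally, $G(w/a)$ is bounded, and grows at a fixed rate until $w/a$ is nearly parallel to $D(w)$. At that moment $w$ is on a plateau. Were it the plateau of a local minimum, the neuron would have started there, which Condition~\ref{cond} and (N2) rule out. So $D(w)$ is constant from then on, and a linear differential inequality gives the rate. Appendix~\ref{app:main} contains the full proof.

\section{Discussion}

\paragraph{Role of genericity.} The trapping argument does not need the activation coefficients of an extremal vector to be interior to $[\gamma,1]$. If they are not, the plateau may consist of several cones, and the proof is unchanged. Property (N1) serves only to freeze neurons with $D(w)=0$. Property (N2) serves only to prevent a neuron from starting on a repelling kink.

\paragraph{Other data.} The proof of Lemma~\ref{lem:generic} only uses that the labels are non-zero and that, given the labels, the inputs have a joint density. It therefore applies to binary labels, which Assumption~\ref{ass:data} excludes. Property (N1) can also be checked by hand. For instance, it holds for any non-zero inputs when $\gamma=0$ and all $c_k$ are positive, because $D(w)=0$ forces $G(w)=0$.

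\paragraph{Size of the threshold.} The shorter argument does not require a smaller $\lambda^*$. Appendix~\ref{app:compare} checks that every $\lambda<1$ allowed by the explicit formula of \citet{bf2025} satisfies $\lambda<\lambda^*$.

\section{Conclusion}

The early alignment theorem follows from one monotone quantity attached to each critical point, used forwards in time at maxima and backwards at minima. The absence of saddle points is invoked once, for the critical point found at a single stopping time. What happens to a neuron that reaches the plateau of a saddle point is not addressed by this argument.

\appendix

\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

Almost surely all $x_k$ and $c_k$ are non-zero, and (N2) holds because the initialisation is independent of the data.

Fix $u\in\{-1,0,1\}^n$. Set $\eta_k=1,\gamma,0$ when $u_k=1,-1,0$ respectively, and let
\[
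g_u=\sum_k c_k\eta_kx_k,\qquad V_u=\Span\{x_k\mid u_k=0\}.
\]
Then $D(w)\in g_u+V_u$ whenever $A(w)=u$. Let $\Pi_u$ be the orthogonal projection on $V_u^\perp$, and fix $i$ with $\eta_i\ne0$. Given the labels and all inputs except $x_i$, the vector $g_u$ has a density, so it avoids any given proper subspace. Almost surely, for all of the finitely many pairs $(u,i)$, we thus have
\begin{equation}\label{eq:avoid}
g_u\notin V_u\ \text{ if }V_u\ne\R^d,\qquad\text{and}\qquad\ip{g_u}{\Pi_ux_k}\ne0\ \text{ if }k\ne i\text{ and }\Pi_ux_k\ne0 .
\end{equation}

(N1) Suppose that $\sigma(\ip{w}{x_i})\ne0$, and let $u=A(w)$. Then $\eta_i\ne0$ and $V_u\subset w^\perp$. So $g_u\notin V_u$, and $D(w)\ne0$.

(N3) Clearly $C(z)\subset P(z)$. Suppose that $w\in P(z)$ has pattern $u\ne A(z)$. Then $\ip{z}{x_k}=0\ne\ip{w}{x_k}$ for some $k$. Both $w$ and $z$ lie in $V_u^\perp$, so $\Pi_ux_k\ne0$ and $\Pi_ug_u=\Pi_uD(w)=G(z)z$. Hence $\ip{g_u}{\Pi_ux_k}=0$. As $G(z)\ne0$, some $i$ has $\sigma(\ip{z}{x_i})\ne0$. This index satisfies $i\ne k$ and $\eta_i\ne0$, contradicting \eqref{eq:avoid}. \qed

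\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Constants}

Property (N1) gives $D(x_1)\ne0$, so $D_{\max}>0$. Write $\min^+$ for the least non-zero element of a finite set, with value $+\infty$ if there is none. Define
\begin{align*}
D_{\min}&=\min\nolimits^+\bigl\{\|D(w)\| \;\big|\; w\in\R^d\bigr\},\\
\beta&=\min\nolimits^+\Bigl\{\dist\Bigl(\pm\tfrac{D(w)}{\|D(w)\|},\,C(w)\Bigr)\;\Big|\;D(w)\ne0\Bigr\},\\
\kappa&=\min\nolimits^+\Bigl\{\|D(w)-D(z)\|,\ \tfrac{|\ip{D(z)}{x_k}|}{\|x_k\|}\;\Big|\;z\text{ critical},\ w\in U(z),\ k\in[n]\Bigr\}.
\end{align*}
With $\alpha=\min(\alpha_0,\frac\beta2,\frac12)$, $\delta^*=\min(\frac12\alpha D_{\min},\kappa)$ and $R^2=\frac1n\sum_k\|x_k\|^2$, let
\begin{equation}\label{eq:constants}
\lambda^*=\min\Bigl(1,\frac{\delta^*}{R^2}\Bigr)^{\frac1{2-4\varepsilon}},\qquad T=\frac{4D_{\max}}{\alpha^2D_{\min}^2},\qquad K=2D_{\max}e^{D_{\max}T}+R^2 .
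\end{equation}
Throughout, $\delta=R^2\lambda^{2-4\varepsilon}$. The hypothesis $\lambda<\lambda^*$ says that $\lambda<1$ and $\delta<\delta^*$.

\subsection{Proof of Theorem~\ref{thm:main} (i)}

By \eqref{eq:flow}, $a_j^2-\|w_j\|^2$ has zero derivative. This is the usual balancedness property \citep{du2018}, and with \eqref{eq:init} it gives $\|w_j^t\|\le|a_j^t|$ for all $t$. As long as $\sum_j(a_j^t)^2\le\lambda^{2-4\varepsilon}$, we thus have $|h_{\theta^t}(x_k)|\le\lambda^{2-4\varepsilon}\|x_k\|$, and by Assumption~\ref{ass:loss},
\begin{equation}\label{eq:small}
\sum_{k=1}^n|c_k(t)-c_k|\,\|x_k\|\le\delta .
\end{equation}
Then $|\dot a_j|\le|G(w_j)|+\delta\|w_j\|\le(D_{\max}+\delta)|a_j|$, so that
\[
|a_j^0|e^{-(D_{\max}+\delta)t}\le|a_j^t|\le|a_j^0|e^{(D_{\max}+\delta)t}.
\]
Define $\tau'$ by $e^{(D_{\max}+\delta)\tau'}=\lambda^{-2\varepsilon}$. By \eqref{eq:init}, $\sum_j(a_j^t)^2$ cannot reach $\lambda^{2-4\varepsilon}$ before $\tau'$. Hence \eqref{eq:small} and the bounds of (i) hold on $[0,\tau']$. Finally, $\tau'>\tau$ because $\delta<D_{\max}$. \qed

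\subsection{Velocity of a Neuron}

Fix a neuron satisfying Condition~\ref{cond} and drop the index $j$. Changing the signs of $a$, $\xi$, $c_k$ and $c_k(t)$ preserves \eqref{eq:flow} and \eqref{eq:small}, and turns $(G,D)$ into $(-G,-D)$. It does not affect the hypotheses, the constants, the critical points, their plateaus or $\ip{D(w)}{w/a}$. We may therefore assume $s=1$, so that $a^t>0$ on $[0,\tau']$.

\begin{lem}\label{lem:velocity}
For almost every $t\in[0,\tau']$, we have $\dot w=a\xi$ with $a>0$ and
\begin{equation}\label{eq:ascent}
\frac{\df}{\df t}G(w)=\ip{D(w)}{\dot w},\qquad\|\xi-D(w)\|\le\delta,\qquad \xi=0\ \text{ if }w\ne0\text{ and }D(w)=0 .
\end{equation}
\end{lem}

\begin{proof}
A zero of a real function at which the derivative exists and is non-zero is an isolated zero, so there are at most countably many of these. Hence, for almost every $t$ and all $k$,
\begin{equation}\label{eq:tangent}
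\ip{w}{x_k}=0\implies\ip{\xi}{x_k}=0 .
\end{equation}
At such a time, $\sigma(\ip{w}{x_k})$ has derivative $\eta\ip{\dot w}{x_k}$ for every $\eta\in\partial\sigma(\ip{w}{x_k})$. This gives the first claim.

Write $\xi=\sum_kc_k(t)\eta_kx_k$ as in \eqref{eq:flow}. Put $D=D(w)$ and $D'=\sum_kc_k\eta_kx_k\in\D(w)$. The vector $D'-D$ is a combination of those $x_k$ that are orthogonal to $w$, so $\ip{\xi}{D'-D}=0$ by \eqref{eq:tangent}. Also $\ip{D}{D'-D}\ge0$, since $D$ has least norm in a convex set. Thus $\ip{\xi-D}{D'-D}\le0$, which gives $\|\xi-D\|\le\|\xi-D'\|\le\delta$ by \eqref{eq:small}.

If $w\ne0$ and $D(w)=0$, then (N1) gives $\eta_k\ip{w}{x_k}=0$ for all $k$. By \eqref{eq:tangent}, $\eta_k\ip{\xi}{x_k}=0$ for all $k$, so $\|\xi\|^2=0$.
\end{proof}

We call \emph{ascent path of $G$} any absolutely continuous curve in $\R^d\setminus\{0\}$ whose velocity can be written almost everywhere as $a\xi$, with $a>0$ and \eqref{eq:ascent}. An ascent path of $G$, run backwards, is an ascent path of $-G$.

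\subsection{Stability of Plateaus}

Fix a critical point $z$. For $w\in U(z)$, let
\[
H(w)=G(w)-\ip{D(z)}{w},\qquad p=D(w)-D(z).
\]
By \eqref{eq:euler}, \eqref{eq:nested} and \eqref{eq:critical}, every $D'\in\D(w)$ has $\ip{D(z)}{D'}=G(z)^2=\|D(z)\|^2$. Together with $\ip{D(w)}{D'}\ge\|D(w)\|^2$, this gives
\begin{equation}\label{eq:p}
\ip{p}{D(z)}=0\qquad\text{and}\qquad\ip{p}{D'}\ge\|D(w)\|^2-\|D(z)\|^2=\|p\|^2\quad\text{for all }D'\in\D(w).
\end{equation}

\begin{lem}\label{lem:plateau}
If $z$ is a local maximum of $G$, then $H\le0$ on $U(z)$, with equality exactly on $P(z)$. If also $G(z)<0$, then $P(z)$ is the ray $\R_{>0}\,z$.
\end{lem}

\begin{proof}
Let $w\in U(z)$. The numbers $\ip{z}{x_k}$ and $\ip{w}{x_k}$ never have opposite signs, so $G(z+rw)=G(z)+rG(w)$ for $r>0$. For small $r$, local maximality and homogeneity give $G(z+rw)\le G(z)\|z+rw\|$, that is,
\begin{equation}\label{eq:second}
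rH(w)\le G(z)\bigl(\|z+rw\|-\ip{z}{z+rw}\bigr).
\end{equation}
The bracket is $O(r^2)$, so $H(w)\le0$.

On $P(z)$ we have $H=0$ by \eqref{eq:euler}. Conversely, if $H(w)=0$, then $w$ maximises $H$ on the open set $U(z)$. The one-sided derivative of $H$ at $w$ in the direction $p$ is $\ip{D'-D(z)}{p}$ for some $D'\in\D(w)$. It is at least $\|p\|^2$ by \eqref{eq:p}, so $p=0$.

If $G(z)<0$ and $H(w)=0$, the non-negative bracket in \eqref{eq:second} must vanish, so $w\in\R z$. Since some $\ip{z}{x_k}$ is non-zero, $U(z)\cap\R z=\R_{>0}\,z$.
\end{proof}

\begin{lem}[Trapping]\label{lem:trap}
Let $w$ be an ascent path of $G$ with $w^{t_1}\in P(z)$. If $z$ is a local maximum of $G$, then $w^t\in P(z)$ at all later times. If $z$ is a local minimum, then $w^t\in P(z)$ at all earlier times.
\end{lem}

\begin{proof}
The second claim is the first one for $-G$ and the reversed path. So let $z$ be a local maximum. While the path is in $U(z)$, \eqref{eq:ascent} and \eqref{eq:p} give
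\[
\frac{\df}{\df t}H(w)=a\ip{p}{\xi}\ge a\|p\|(\|p\|-\delta)\ge0,
\]
because $\|p\|$ is either $0$ or at least $\kappa>\delta$. By Lemma~\ref{lem:plateau}, the path therefore stays in $P(z)$ until it first leaves $U(z)$. It never does so:
\begin{itemize}
\item If $G(z)>0$, consider any $k$ with $\ip{z}{x_k}\ne0$. Then $|\ip{D(z)}{x_k}|\ge\kappa\|x_k\|>\delta\|x_k\|$. So $\ip{\xi}{x_k}$ has the sign of $\ip{z}{x_k}$, and $\ip{w}{x_k}$ moves away from $0$.
\item If $G(z)=0$, then $D(w)=0$, and the path is constant by \eqref{eq:ascent}.
\item If $G(z)<0$, the path moves on the ray $\R_{>0}\,z\subset U(z)$ and does not reach $0$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (ii) and (iii)}

On $[0,\tau]$, define
\[
v=\frac wa,\qquad N=\|D(w)\|,\qquad F=\frac{G(w)}a=\ip{D(w)}{v},\qquad S=\sqrt{N^2-F^2}.
\]
Since $\|v\|\le1$, we have $|F|\le N\le D_{\max}$ and
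\begin{equation}\label{eq:slope}
\|D(w)-Fv\|^2=N^2-2F^2+F^2\|v\|^2\le S^2 .
\end{equation}
The function $F$ is absolutely continuous. By \eqref{eq:flow}, \eqref{eq:ascent} and \eqref{eq:slope}, almost everywhere,
\begin{equation}\label{eq:F}
\dot F=\ip{D(w)-Fv}{\xi}\ge S^2-\delta S .
\end{equation}
In this notation, \eqref{eq:aligned} reads $0\le N(\tau)-F(\tau)\le Ke^{-N(\tau)\tau}$.

Two cases are immediate. If $\tau<T$, then \eqref{eq:aligned} holds because $Ke^{-D_{\max}T}\ge2D_{\max}$. If $w^\tau=0$, then $w=0$ on $[\tau,\tau']$ by Condition~\ref{cond}, and $\xi=0$ almost everywhere on this interval. Lemma~\ref{lem:velocity} gives $\|D(0)\|\le\delta<D_{\min}$, so $D(w^\tau)=0$, and both (ii) and (iii) hold.

We now assume $\tau\ge T$ and $w^\tau\ne0$. By Condition~\ref{cond}, $w$ does not vanish on $[0,\tau]$, so it is an ascent path there.

\paragraph{Step 1: the neuron reaches a plateau.} Whenever $S>\alpha N$, we have $N\neq0$, hence $S>\alpha D_{\min}>2\delta$. Then \eqref{eq:F} gives $\dot F>\alpha^2D_{\min}^2/2=2D_{\max}/T$. As $|F|\le D_{\max}$, this cannot last for all of $[0,T]$. Let $t_1\le T$ be the first time at which
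\begin{equation}\label{eq:stop}
S\le\alpha N,\qquad\text{that is,}\qquad|F|\ge\sqrt{1-\alpha^2}\,N .
\end{equation}
A first such time exists because $N$ is lower semicontinuous. By the above, $F(0)\le F(t_1)$.

We claim that $w^{t_1}\in P(z)$ for a critical point $z$ with $\sign G(z)=\sign F(t_1)$. Evaluate all quantities at $t_1$. If $N=0$, take $z=w/\|w\|$. Otherwise $F\ne0$, and we take $z=\sign(F)D(w)/N$. By \eqref{eq:slope} and \eqref{eq:stop}, $z$ is within distance $\alpha<\beta$ of the point $|F|v/N\in C(w)$. By definition of $\beta$, this forces $z\in\overline{C(w)}$, and so $w\in U(z)$. By \eqref{eq:nested}, $\D(z)$ contains $D(w)$, which is a multiple of $z$. Thus $z$ is critical, and \eqref{eq:critical} gives $D(z)=D(w)$ and $G(z)=\sign(F)N$.

\paragraph{Step 2: $z$ is a local maximum.} Suppose not. Then $d\ge2$, since the sphere is discrete for $d=1$. As $G$ has no saddle point, $z$ is a local minimum, and Lemma~\ref{lem:trap} gives $w^0\in P(z)$. In particular $N(0)=N(t_1)$.

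If $G(z)\le0$, then \eqref{eq:stop} and $\alpha\le\alpha_0$ give
\[
F(0)\le F(t_1)\le-\sqrt{1-\alpha_0^2}\,N(0),
\]
which contradicts Condition~\ref{cond}. If $G(z)>0$, then $P(z)$ is a ray, by Lemma~\ref{lem:plateau} applied to $-G$. But $P(z)$ contains $C(w^0)$, which is open by (N2). This is impossible for $d\ge2$.

\paragraph{Step 3: alignment.} By Lemma~\ref{lem:trap}, $w^t\in P(z)$ for all $t\in[t_1,\tau]$. So $D(w^\tau)=G(z)z$ is extremal or zero.

If $G(z)=0$, the path is constant after $t_1$. Then $w^\tau/\|w^\tau\|=z$, and \eqref{eq:aligned} is trivial. If $G(z)<0$, then $w^\tau/\|w^\tau\|=z$ by Lemma~\ref{lem:plateau}, which is \eqref{eq:anti}.

Finally, let $\rho=G(z)>0$, so that $N=\rho$ on $[t_1,\tau]$. On this interval $\frac{\df}{\df t}G(w)\ge a\rho(\rho-\delta)>0$, so $F$ stays positive. Hence $S^2\ge\rho(\rho-F)$ and $S\le\rho$, and \eqref{eq:F} yields the linear inequality $\dot F\ge\rho(\rho-\delta-F)$. Integrating from $t_1\le T$,
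\[
\rho-F(\tau)\le\rho\,e^{-\rho(\tau-t_1)}+\delta\le D_{\max}e^{D_{\max}T}e^{-\rho\tau}+R^2\lambda^{2-4\varepsilon}\le Ke^{-\rho\tau},
\]
because $\lambda^{2-4\varepsilon}\le\lambda^{\varepsilon}\le e^{-\rho\tau}$. This is \eqref{eq:aligned}. \qed

\section{Comparison with the Original Statement}\label{app:compare}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{The Threshold}

The threshold of \citet[Appendix~D.1]{bf2025} is
\begin{equation}\label{eq:theirs}
\min\left(\frac1{R^2}\min\Bigl(\frac{\alpha_{\min}^2}8D_{\min},\frac{\alpha_0^2}4D_{\min},\delta_0',\delta_0''\Bigr),\ \min_k\frac{n|c_k|}{\|x_k\|}\right)^{\frac1{2-4\varepsilon}},
\end{equation}
with the same $D_{\min}$ as ours. We compare the remaining constants under Assumption~\ref{ass:data}.

Their $\alpha_{\min}$ is the smaller of the two numbers $(1-M_\pm^2)^{1/2}$. Here $M_\pm$ is the largest cosine between $\pm D(w)$ and a non-zero vector of $\overline{C(w)}$, over the cones with $D(w)\ne0$ and $\D(w)\cap\pm C(w)=\emptyset$. By \eqref{eq:critical}, every non-zero distance in the definition of $\beta$ comes from such a cone. So $\beta\ge\alpha_{\min}$.

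Their $\delta_0''$ is the least non-zero value of $|\ip{D(z)}{x_k}|/\|x_k\|$ over critical points $z$ and indices $k$. Their $\delta_0'$ is the minimum, over critical $z$ with $D(z)\neq0$, of
\[
\sigma_{\min}(Z)\min_{k:\ip{z}{x_k}=0}\min(\eta_k^z-\gamma,\,1-\eta_k^z).
\]
Here $Z$ has columns $c_kx_k$ for the indices with $\ip{z}{x_k}=0$, $\sigma_{\min}(Z)$ is its least singular value, and $\eta^z$ lists the corresponding activation coefficients of $D(z)$. For such a $z$ and $w\in U(z)\setminus C(z)$, we have $D(w)-D(z)=Z(\eta-\eta^z)$, where some coordinate of $\eta$ is $\gamma$ or $1$. This difference thus has norm at least $\delta_0'$. If instead $D(z)=0$, a non-zero difference has norm at least $D_{\min}$. So $\kappa\ge\min(\delta_0',\delta_0'',D_{\min})$.

It follows that $\delta^*$ is at least the inner minimum of four terms in \eqref{eq:theirs}. Every $\lambda<1$ below \eqref{eq:theirs} is therefore below $\lambda^*$.

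\subsection{The Two Corrections of Remark~\ref{rem:slips}}

Both examples use $\gamma=0$ and $\ell(\hat y,y)=\frac12(\hat y-y)^2$, and hold on open sets of data. The neuron is balanced, $|a^0|=\|w^0\|>0$, so it never vanishes, by Gr\"onwall's inequality.

\paragraph{The sign in \eqref{eq:anti}.} Take $d=2$, positive labels, and inputs that lie in no closed half-plane through the origin. Then $G>0$ on the circle, and $G$ is convex on $\R^2$. A critical point on no kink is a local maximum. For generic data, a critical point $z$ on a kink has $P(z)=\R_{>0}\,z$ by (N3). It is then a local minimum, as $H$ grows linearly on both sides of that ray. So there is no saddle point. Almost every neuron with $a^0=-\|w^0\|$ satisfies Condition~\ref{cond} for some $\alpha_0$. At all times, $\ip{D(w)}{w/a}=-G(w/\|w\|)<0$, so \eqref{eq:aligned} fails for small $\lambda$. Since $\ip{D(w)}{w}>0$, the identity \eqref{eq:anti} without the factor $s$ fails too.

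\paragraph{The lower bound on $\tau$ in (iii).} Take $d=n=2$, positive labels, and linearly independent inputs with $\ip{x_1}{x_2}>0$. The critical points are the zeros of $G\ge0$ and its maximiser, the direction of $c_1x_1+c_2x_2$. So there is no saddle point, and $c_1x_1+c_2x_2$ is the only extremal vector. A neuron with $a^0=\|w^0\|$ and $\ip{w^0}{x_1}>0>\ip{w^0}{x_2}$ satisfies Condition~\ref{cond}. For small $t$ it has $D(w^t)=c_1x_1$, which is neither extremal nor zero. Now fix a small $\lambda$ and let $\varepsilon\to0$. Then $\tau\to0$, while $\lambda$ stays below \eqref{eq:theirs}. That threshold alone therefore cannot imply (iii).

\end{document}
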